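# Sign Coherence Decides Which Neural Circuits Can Be Identified from Few Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when knowledge of synaptic signs allows a feedforward circuit to be identified from polynomially many bounded, nonnegative stimuli. The knowledge is given as a signed graph on cell types. For leaky ReLU cells with generic parameters, polynomially many stimuli suffice if and only if the graph is *coherent*: all routes from the stimulus to a given cell type have the same sign. In that case a circuit with $n$ cells and $d$ inputs, of any depth and with unknown wiring and skip connections, has its entire input-output map recovered exactly from $O(n(n+d))$ stimuli and one search along a line. The order $n(n+d)$ is optimal. For every other graph, circuits with a constant number of cells require $2^{\Omega(d)}$ stimuli. We give the corresponding classification for ReLU cells. We also show that the experiments can be chosen in polynomial time if they are performed on demand, and that completing all of them in advance is NP-hard.

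## 1 Introduction

A sensory physiologist controls the input to a circuit, records its output, and knows which cell types may excite or inhibit one another. Bagherian et al. [1] asked when this is enough to identify the circuit. They proved that a ReLU network with one hidden layer, a skip connection and nonnegative input weights is identifiable from unlimited queries. Their proof uses negative stimuli, which a biological circuit may be unable to receive.

They left open the case of nonnegative stimuli and the number of stimuli required. They also hypothesized that this number depends on skip connections. Finally, their simulations indicated that sign constraints are necessary, whereas their theorem establishes sufficiency.

In this paper we answer these questions for noiseless responses, at every depth and for every system of sign constraints on cell types driven by one input population. For leaky cells, the only obstruction is a rectifying cell type that the stimulus reaches by two routes of opposite sign. Without such a type, the number of stimuli is of the order of the number of possible synapses. With one, it is exponential.

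The upper bound is the main contribution. The response may have $2^n$ linear pieces, some arbitrarily small, and we assume nothing about widths, ranks, or which cells' thresholds intersect. The learner first records the response to a uniform field of increasing intensity. From these data it builds a partial model that can certify its own predictions. The model also locates the stimuli at which it ceases to apply, and four experiments near such a stimulus extend it. At most $\binom n2$ extensions are ever needed.

## 2 Related work

**Identifiability.** Sussmann [2] and Fefferman [3] studied whether a network's function determines its parameters. For ReLU networks, recent work constructs open sets of identifiable parameters [4] and describes the generic fibers of three-layer bottleneck networks [5]. These results take the whole function as given. We study how to obtain it. Sarangi et al. [6] show that a number of queries linear in the parameter count suffices for analytic activations, and that no fixed finite set of queries suffices for ReLU networks.

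**Recovery from queries.** Polynomial guarantees are known for one hidden layer [7, 8, 9]. Daniely and Granot [9] also treat one hidden layer with queries in the nonnegative orthant, and two hidden layers under width and nondegeneracy conditions. Methods for deep networks [10, 11, 12, 13] recover one layer at a time and rely on assumptions about the threshold crossings that a search will encounter. Tang et al. [14] recover deep polynomial networks with nonnegative higher-layer weights, with a query exponent that grows with depth. We know of no earlier polynomial bound for exact recovery of rectifier circuits with arbitrary wiring and unbounded depth.

Jagielski et al. [15] obtain exponential lower bounds from networks that are nonzero on a small region, and use subset sum to show that testing equivalence is hard. Our lower bounds adapt these two ideas to prescribed signs and generic parameters. Monotonicity alone does not make learning easy, since monotone DNF formulas need exponentially many membership queries [16].

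**Ideas from other fields.** The term *coherent* comes from the study of feedforward loops [17], and the condition is the sign consistency of monotone systems theory [18]. We use the complementary bases of linear complementarity theory [19] and path following as in resistor networks [20]. The way that known linear pieces determine unknown ones is related to the consistency of quadrilateral lattices [21]. Our on-demand guarantee is in the spirit of "knows what it knows" learning [22].

## 3 Problem Statement

Fix a leak $\alpha\in[0,1)$ and let $\sigma(t)=\max(t,\alpha t)$. A *circuit* with $n\ge1$ cells maps a stimulus $x\in Q=[0,1]^d$ to a response $f(x)$ by
$$z=W\sigma(z)+Bx+b,\qquad f(x)=c\cdot\sigma(z)+a\cdot x+a_0. \tag{1}$$
The graph of nonzero weights is acyclic, and every cell has a path to the readout $f$. Arbitrary skip connections are allowed. A learner adaptively chooses stimuli in $Q$, observes the exact responses, and must return $f$ on all of $Q$.

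**Domain knowledge.** Following [1, 23], we call the prior knowledge an *address book*. It is a finite directed graph $H$ such that:

(i) its vertices are a source (the stimulus), a sink (the readout), and the *cell types*;

(ii) every edge has a sign, and loops and parallel edges are allowed;

(iii) every vertex lies on a walk from source to sink.

A circuit *conforms* to $H$ if its cells can be assigned types so that every nonzero weight corresponds to an edge of $H$ with the same sign. Biases are unrestricted. A connection of unknown sign is written as two parallel edges. The learner does not know which of the permitted synapses exist.

**Definition 3.1 (Coherence).** The sign of a walk is the product of its edge signs. An address book is *coherent* if, for each cell type, all walks from the source to that type have the same sign. A circuit is *coherent* if there are signs $\pi_v$ with $\pi_vB_{vi}\ge0$ and $\pi_v\pi_uW_{vu}\ge0$ for all $u,v,i$.

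Circuits that conform to a coherent book are coherent. Each of their cells is purely ON or purely OFF. The readout weights are unrestricted, so $f$ need not be monotone or convex.

The *ramp* is the segment $\{t\mathbf 1:0\le t\le1\}$. The *spacing* of a circuit is the length of the shortest linear piece of $t\mapsto f(t\mathbf 1)$.

**Definition 3.2 (Tractability).** A book is *tractable* if some learner, given $n,d,\Delta$, uses $\mathrm{poly}(n,d,\log(2/\Delta))$ stimuli and has the following guarantee. For every conforming wiring, and almost all parameters on it with spacing at least $\Delta$, it returns $f$ with probability at least $2/3$.

## 4 Theoretical Analysis

All proofs are in the Appendix.

**Theorem 1 (Classification).** *Let $H$ be an address book.*

*(a) If $\alpha>0$, then $H$ is tractable if and only if it is coherent.*

*(b) If $\alpha=0$, then $H$ is tractable if and only if it is coherent and has no edge from a cell type to a cell type.*

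*In all remaining cases the following holds for every $d\ge2$. There is a distribution on conforming circuits with $O_H(1)$ cells and spacing at least $1/5$, whose parameters have a density given the wiring, under which every learner that uses $N$ stimuli has*
$$\Pr\Big[\sup_Q|\hat f-f|<\tfrac12\Big]\le (N+1)\Big/\binom{d}{\lfloor d/2\rfloor}.$$

The upper bound holds under explicit conditions. For $D\in\{\alpha,1\}^n$, replace the nonlinearity of each cell $v$ by multiplication by $D_v$. The resulting linear circuit has affine preactivations $z^D_v$ and an affine response $F^D$. Let $g_v^D$ be the derivative of $F^D$ with respect to a signal added to the output of $v$.

**Definition 4.1 (Regularity).** A circuit is *regular* if:

(i) every $g_v^D$ is nonzero;

(ii) the numbers $F^D(\mathbf 0)$ are distinct;

(iii) for each $D$ and each $E\in\{\{\mathbf 0\},\{\mathbf 1\},\mathbb R\mathbf 1,\mathbb R^d\}$, any functions $z_v^D$ with a common zero on $E$ have linearly independent gradients along $E$.

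In particular, no $z_v^D$ vanishes at $\mathbf 0$ or $\mathbf 1$, and for fixed $D$ no two vanish at the same point of the ramp.

Write $\partial$ for the derivative in direction $\mathbf 1$. A coherent circuit has *slope ratio at least* $\beta\in(0,1]$ if $\partial z_v^D/\partial z_v^{D'}\ge\beta$ whenever $D,D'$ differ in one cell and both derivatives are nonzero.

**Theorem 2 (Exact identification at any depth).** *There is a deterministic learner which, given only $d,\Delta,\beta$, returns the response on $Q$ of every regular coherent circuit with spacing at least $\Delta$ and slope ratio at least $\beta$. The number of stimuli is at most*
$$(n+1)d+2n(n-1)+O\big(n\log(2/\Delta)\big). \tag{2}$$

**Discussion of the hypotheses.** The conditions other than coherence are mild.

**Lemma 3.** *(a) Fix a wiring. If $\alpha>0$, or if every cell has a synapse onto the readout, then almost all parameters are regular. For any weights satisfying (i), conditions (ii) and (iii) fail only for $b$ in a finite union of hyperplanes.*

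*(b) For a coherent circuit one may take $\beta=\alpha$ if $\alpha>0$, and $\beta=1$ if $W=0$.*

*(c) Fix coherent weights that satisfy (i) and have absolute value at most $1$. Let the biases be independent with densities at most $\rho$. Then the spacing is below $\Delta$ with probability $O(\rho n^2d\,2^n\Delta)$.*

In the setting of (c), for fixed $\rho$ and fixed failure probability, the whole of (2) is therefore $O(n(n+d))$. The constant does not depend on the leak.

The results assume exact responses, no feedback, and a single input population. They concern a designed experiment and do not analyze $\ell_1$-regularized regression. The lower bound concerns uniform error, so it does not preclude good prediction on typical stimuli.

**Connection to parameter identifiability.** The learner recovers $f$ on all of $Q$. Hence every synapse that unlimited stimuli from $Q$ would identify is identified by the stimuli in (2). Moreover, any circuit of any size that meets the hypotheses of Theorem 2 and fits the recorded data must equal $f$ on $Q$, because the learner would run identically on it.

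For the scalar-output network of [1], the first piece on the ramp gives the skip weights and output bias, and each later piece gives one hidden unit up to scale. So its parameters are generically recovered from nonnegative stimuli, provided each unit crosses threshold in $Q$.

## 5 Practical Considerations

### 5.1 The number of stimuli is optimal

**Proposition 4.** *Let $n$ be even and $d\ge2$. Every deterministic learner needs at least $n(n+2d-4)/4$ stimuli to identify all regular excitatory circuits with $n$ cells, two hidden layers, spacing at least $1/(2n+2)$ and slope ratio at least $1/2$.*

### 5.2 Skip connections can hurt or help

Suppose $\alpha>0$ and one edge is added to a coherent book. Tractability survives if the edge ends at the readout or agrees in sign with the existing routes to its target. Otherwise the cost becomes exponential.

For $\alpha=0$, depth is already an obstruction, because a silent cell hides the cells behind it. Skip connections to the readout remove this obstruction. If every cell has one, Lemma 3(a) and Theorem 2 apply to deep coherent ReLU circuits. The learner then needs a lower bound $\beta$, but the number of stimuli does not depend on it.

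### 5.3 Experiments are easy to choose on demand

The learner of Theorem 2 searches through many systems of linear inequalities to choose its next stimuli. This search cannot be made efficient in general, but it can be postponed.

**Theorem 5.** *Consider circuits as in Theorem 2 whose parameters, together with $\alpha,\beta,\Delta$, are rationals of at most $L$ bits. The learner is also given $n$ and $L$.*

*(a) A deterministic learner can return the exact value of $f$ on each of an unlimited sequence of rational test stimuli, in time polynomial in $n,d,L$ and the length of that stimulus. Its total number of experiments is bounded by (2). After the initial measurements along the ramp, at most $\binom n2$ test stimuli cause any experiment.*

*(b) Fix a rational $\alpha\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic learner determines $f$ on all of $Q$ in time $\mathrm{poly}(n,d,L)$, even for excitatory circuits with two hidden layers and skip connections.*

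Part (a) makes no distributional assumption. It applies equally to white noise and to natural images.

## 6 Case study on retinal circuit motifs

We apply Theorem 1 to the address books of the motifs in [1], with excitatory bipolar cells and inhibitory amacrine cells. In the first three rows the stimulus is the bipolar output. In the last it is light intensity, and bipolar cells are idealized as purely ON or OFF.

| Motif | Coherent | Leaky ReLU | ReLU |
|---|---|---|---|
| Circuit 1: no skip, rectifying ganglion cells | yes | polynomial | exponential |
| Circuit 2: skip onto a linear readout | yes | polynomial | polynomial |
| Circuits 3A, 3B: skip onto rectifying ganglion cells | no | exponential | exponential |
| Push-pull: OFF excitation, ON inhibition | yes | polynomial | exponential |

The last two motifs look alike, but in the push-pull circuit the two routes to the ganglion cell have the same overall sign. The table allows several cells of each type. If a single leaky ganglion cell is recorded alone, its nonlinearity can be inverted, and the third row reduces to the second. The ReLU lower bounds in the first and third rows hold even for a single ganglion cell.

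## 7 Conclusion

The signs in an address book decide whether a circuit can be identified from polynomially many stimuli. For leaky cells the criterion is coherence, whatever the depth and wiring, and the cost is then of the order of the number of possible synapses. Noisy responses, feedback, and several independently signed input populations remain open.

## A Appendix

Inequalities between vectors are coordinatewise, and $x<y$ means strict inequality in every coordinate.

We *orient* a coherent circuit by multiplying the preactivation and the output of each cell $v$ by $\pi_v$. Then $W,B\ge0$. Cell $v$ has slope $m_v^+$ above zero and $m_v^-$ below zero, with $\{m_v^+,m_v^-\}=\{1,\alpha\}$. Consequently $z$ and all its linearizations are nondecreasing in $x$.

### A.1 Proof of Lemma 3

(a) The gain $g_v^D$ is a sum, over paths from $v$ to the readout, of distinct monomials in the weights multiplied by slopes. Under either hypothesis some coefficient is nonzero. So (i) holds for almost all weights. Fix weights satisfying (i).

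We have $F^D(\mathbf 0)=a_0+\sum_vD_vg_v^Db_v$. If $D\ne D'$, let $v$ be the last cell in a topological order at which they differ. Then $g_v^D=g_v^{D'}\ne0$, so the coefficients of $b_v$ differ. Thus (ii) fails only on finitely many hyperplanes.

The gradients of $z^D$ do not depend on $b$, and $b\mapsto z^D(\mathbf 0)$ is an invertible linear map. If some of the gradients are dependent along $E$, a common zero on $E$ therefore imposes a nontrivial affine equation on $b$. This handles (iii).

(b) After orientation, $\partial z_v^D$ is an affine function of each single slope $D_u$, with nonnegative coefficients. If $W=0$ it does not depend on $D$.

(c) By induction along a topological order, $t\mapsto z_v(t\mathbf 1)$ is $d2^n$-Lipschitz. Almost surely the circuit is regular, so each cell has at most one zero on the ramp. A piece shorter than $\Delta$ forces $|z_v|\le d2^n\Delta$, for some $v$, at an endpoint of the ramp or at the zero of a topologically earlier cell. These points do not depend on $b_v$. Each of the $O(n^2)$ events therefore has probability at most $2\rho d2^n\Delta$. ∎

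### A.2 Proof of Theorem 2

Orient the circuit. A cell with the same sign at $\mathbf 0$ and $\mathbf 1$ is linear on $Q$, and we eliminate it by substitution. This preserves nonnegativity, acyclicity, regularity and the bound on the slope ratio. Let $n$ now count the remaining cells. Each crosses zero exactly once on the ramp, at distinct points. Number them $1,\dots,n$ in that order.

For a set $S$ of cells, let $z^S$, $F_S$ and $g^S_v$ refer to the linearization with slopes $m_v^+$ on $S$ and $m_v^-$ off $S$. Call $S$ *valid at $x$* if $z^S(x)$ is nonnegative on $S$ and nonpositive off $S$. Since (1) has a unique solution, this is equivalent to $z(x)$ having those signs, and then $z(x)=z^S(x)$ and $f(x)=F_S(x)$. Write $S+v$ for $S\cup\{v\}$, where $v\notin S$. We use two facts.

**(F1)** If $z_v^S$ has a zero, its gradient is nonnegative and, by (iii), nonzero. It then increases strictly in every strictly positive direction.

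**(F2)** The function $z_v^S$ depends only on which proper ancestors of $v$ lie in $S$. Every coordinate of $z^{S+v}-z^S$ is a constant multiple of $z_v^S$.

**Step 1: a linear encoding of all the pieces.** Work in $\mathbb R^{n+1}$ with basis $e_0,\dots,e_n$. Put
$$o_v=c_ve_0+\sum_wW_{wv}e_w,\qquad p_v=e_v-m_v^+o_v,\qquad q_v=e_v-m_v^-o_v,$$
$$\ell(x)=(a\cdot x+a_0)e_0+\sum_v(Bx+b)_ve_v.$$
The equations of the linearization $S$ read
$$F_S\,e_0+\sum_{v\in S}z_v^Sp_v+\sum_{v\notin S}z_v^Sq_v=\ell. \tag{3}$$
By acyclicity, the $n+1$ vectors on the left form a basis. Let $\lambda_S$ be the linear functional that equals $1$ on $e_0$ and vanishes on the others. Then $F_S=\lambda_S\circ\ell$ and $g_v^S=\lambda_S(o_v)$. Since $p_v-q_v$ is a nonzero multiple of $o_v$, condition (i) gives
$$\lambda_S(p_v)=0\iff v\in S,\qquad \lambda_S(q_v)=0\iff v\notin S. \tag{4}$$
Applying $\lambda_{S+v}$ to (3) gives
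$$F_{S+v}-F_S=\lambda_{S+v}(q_v)\,z_v^S, \tag{5}$$
which is a nonzero multiple of $z_v^S$.

A *model* consists of vectors $\hat p_v,\hat q_v$, an affine map $\hat\ell$, and a strict partial order $\prec$ contained in the order $<$ on cell numbers. It is *sound* if there is an invertible linear map $T$, unknown to the learner, with $Te_0=e_0$, $T\hat\ell=\ell$, and
$$T\hat p_v\in\mathbb R^\times p_v+\mathrm{span}\{p_w:w\prec v\},\qquad T\hat q_v\in\mathbb R^\times q_v+\mathrm{span}\{q_w:w\succ v\}. \tag{6}$$

A set $S$ is a *down-set* if $u\prec v\in S$ implies $u\in S$. For a down-set, (6) shows that $T$ maps the span of $\{\hat p_v\}_{v\in S}\cup\{\hat q_v\}_{v\notin S}$ onto the corresponding span without hats. Let $\hat\lambda_S$ be the functional that vanishes on these model vectors and equals $1$ on $e_0$. Then $\hat\lambda_S=\lambda_S\circ T$. Thus **a sound model computes $F_S=\hat\lambda_S\circ\hat\ell$ for every down-set $S$.**

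**Step 2: the ramp gives a sound model.** Write $F_i$ and $\lambda_i$ for the case $S=\{1,\dots,i\}$. The pieces on the ramp are $F_0,\dots,F_n$, and by (ii) their restrictions to the ramp are distinct affine functions.

Put a grid of step $h=1/\lceil3/\Delta\rceil$ on the ramp. Suppose we know two consecutive grid points $t\mathbf 1$ and $(t+h)\mathbf 1$ in the closed piece $i$, as we do initially for $i=0$. By monotonicity, $\{1,\dots,i\}$ is valid on the entire box between them. So $d+1$ stimuli in this box determine $F_i$.

Among any three consecutive grid points, two lie in a common piece and the third lies in that piece or an adjacent one. Hence $f=F_i$ at all three exactly when all three lie in piece $i$. Bisection with this test finds the last grid point of piece $i$. Unless that point is $\mathbf 1$, the next two grid points lie in piece $i+1$. In this way we find $n$ and $F_0,\dots,F_n$ with $(n+1)(d+O(\log(2/\Delta)))$ stimuli.

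Let $\prec$ be the total order $<$, and set
$$\hat q_v=e_v,\qquad \hat p_v=e_v-e_0,\qquad \hat\ell=F_0e_0+\sum_v(F_v-F_{v-1})e_v.$$
Then $\hat\lambda_i$ is the sum of the coordinates $0,\dots,i$, and $\hat\lambda_i\circ\hat\ell=F_i$.

By (4), the values of $\lambda_0,\dots,\lambda_n$ on $p_1,\dots,p_n,e_0$ form a triangular matrix with nonzero diagonal. So the equations $\lambda_i\circ T=\hat\lambda_i$ define an invertible $T$, and it satisfies $Te_0=e_0$ and $T\hat\ell=\ell$.

The vector $T\hat p_v$ is annihilated by $\lambda_v,\dots,\lambda_n$, whose common kernel is $\mathrm{span}(p_1,\dots,p_v)$. It is not annihilated by $\lambda_{v-1}$. Similarly, $T\hat q_v$ lies in the common kernel $\mathrm{span}(q_v,\dots,q_n)$ of $\lambda_0,\dots,\lambda_{v-1}$, and it is not annihilated by $\lambda_v$. This proves (6).

**Step 3: the model certifies its own predictions.** Let $v_1,\dots,v_n$ be an ordering of the cells in which every $S_i=\{v_1,\dots,v_i\}$ is a down-set. A *chain* is such an ordering together with points
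$$\mathbf 0=y_0\le y_1\le\dots\le y_n\le y_{n+1}=\mathbf 1,\qquad F_{S_i}(y_i)=F_{S_{i-1}}(y_i)\quad(1\le i\le n).$$
The learner can check these conditions without any experiment.

**Claim.** *In every chain, $S_i$ is valid on the whole box $[y_i,y_{i+1}]$, for $0\le i\le n$.*

By (5), $z_{v_i}^{S_{i-1}}(y_i)=0$. By (F2), the vectors $z^{S_{i-1}}(y_i)$ and $z^{S_i}(y_i)$ are then equal. Call this vector $Z_i$. Every linearization is nondecreasing, whether or not it is valid, so
$$Z_i=z^{S_i}(y_i)\le z^{S_i}(y_{i+1})=Z_{i+1}.$$
Coordinate $v_j$ of $Z_j$ is zero. Therefore coordinate $v_j$ of $Z_i$ is nonnegative for $j\le i$ and nonpositive for $j\ge i$. So $S_{i-1}$ and $S_i$ are both valid at $y_i$. Also $S_0$ is valid at $\mathbf 0$ and $S_n$ at $\mathbf 1$. Monotonicity of $z$ now gives the claim.

**Step 4: four stimuli remove one relation.** A *collision* is a chain with an index $i$ such that
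$$v_i\prec v_{i+1},\qquad y_{i-1}<y_i=y_{i+1}<y_{i+2}.$$
Write $u=v_i$, $v=v_{i+1}$, $S=S_{i-1}$ and $y=y_i$. No cell lies between $u$ and $v$ in $\prec$. So deleting the single relation $u\prec v$ leaves a partial order. We construct a sound model for that order.

By the claim, $S$ is valid at $y_{i-1}$ and $S+u+v$ is valid at $y_{i+2}$. At each point of the box between them, one of $S$, $S+u$, $S+v$, $S+u+v$ is therefore valid. All four are valid at $y$. Define
$$\xi=z_u^S/\partial z_u^S,\qquad \eta=z_v^{S+u}/\partial z_v^{S+u}.$$
The denominators are positive by (F1), and the learner knows both functions by (5). They vanish at $y$. Their gradients are independent by (iii), because $z_u^S=z_u^{S+u}$. For small $r>0$, the learner can thus choose two pairs of stimuli in the box at which
$$(\xi,\eta)=r(-\beta,1),\ r(-\beta/2,1)\qquad\text{and}\qquad(\xi,\eta)=r(-1,\beta),\ r(-1,\beta/2).$$
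It applies all four. By acyclicity, at least one of the following cases holds.

*Case 1: $v$ is not an ancestor of $u$.* On the box, $z_u$ is a positive multiple of $\xi$. At all four stimuli, then, $z_u<0$ and $z_v=z_v^S$. By (F2), and since $\partial\xi=\partial\eta=1$,
$$z_v^S/\partial z_v^S=\xi+\theta(\eta-\xi),\qquad \theta=\partial z_v^{S+u}/\partial z_v^S\ge\beta.$$
At the first pair this exceeds $\xi+\beta\eta\ge0$. So $z_u<0<z_v$ there.

*Case 2: $u$ is not an ancestor of $v$.* On the box, $z_v$ is a positive multiple of $\eta$. At all four stimuli, then, $z_v>0$ and $z_u=z_u^{S+v}$. Now
$$z_u^{S+v}/\partial z_u^{S+v}=\eta-\theta(\eta-\xi),\qquad \theta=\partial z_u^S/\partial z_u^{S+v}\ge\beta.$$
At the second pair this is less than $\eta+\beta\xi\le0$. So $z_u<0<z_v$ there.

In both cases each response is a value of $F_S$, $F_{S+v}$ or $F_{S+u+v}$. Where $z_u<0<z_v$, equation (5) shows that the response differs from both $F_S$ and $F_{S+u+v}$. The learner selects a pair at which both responses differ from these two known functions. Such a pair exists, and its responses are values of $F_{S+v}$.

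The four functionals $\lambda_S,\lambda_{S+u},\lambda_{S+v},\lambda_{S+u+v}$ agree on $e_0$ and on the $n-2$ basis vectors belonging to the other cells. They therefore lie in an affine plane. The first, second and fourth are affinely independent, by (5) and the independence of $\xi,\eta$. Hence
$$\lambda_{S+v}=\lambda_S+s_1(\lambda_{S+u}-\lambda_S)+s_2(\lambda_{S+u+v}-\lambda_{S+u})$$
for some $s_1,s_2$. The vectors $(\xi,\eta)$ at the two selected stimuli are independent, so the two responses determine $s_1$ and $s_2$. The same combination of the functionals $\hat\lambda$ gives the learner $\mu=\lambda_{S+v}\circ T$. It updates
$$\hat p_v\leftarrow\hat p_v-\frac{\mu(\hat p_v)}{\mu(\hat p_u)}\,\hat p_u,\qquad \hat q_u\leftarrow\hat q_u-\frac{\mu(\hat q_u)}{\mu(\hat q_v)}\,\hat q_v. \tag{7}$$

We check soundness with the same $T$. Both $T\hat p_u$ and $T\hat p_v$ are combinations of the $p_w$ with $w\in S+u+v$. By (4), $\lambda_{S+v}$ vanishes on all of these except $p_u$. So $\mu(\hat p_u)\ne0$, and the first update cancels the coefficient of $p_u$ in $T\hat p_v$. It changes only that coefficient and those of the $p_w$ with $w\prec u$. These $w$ remain below $v$ in the new order.

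Likewise, $T\hat q_u$ and $T\hat q_v$ are combinations of the $q_w$ with $w\notin S$, and $\lambda_{S+v}$ vanishes on all of these except $q_v$. The second update cancels the coefficient of $q_v$ in $T\hat q_u$, and otherwise changes only those of the $q_w$ with $w\succ v$. The other conditions in (6) are unaffected. The new model is sound.

**Step 5: a model with no collision is complete.** For $x$ in the open cube, let $\Gamma_x$ be the broken line from $\mathbf 0$ through $x$ to $\mathbf 1$, parametrized by the sum of the coordinates. By (F1), each $z_v$ vanishes on $\Gamma_x$ at a unique time $t_v(x)$, which is therefore continuous in $x$. Call $x$ *good* if $t_u(x)<t_v(x)$ whenever $u\prec v$. The good set is open and contains the center of $Q$.

Suppose $k\ge2$ cells vanish at the same point $y$ of $\Gamma_x$. By (iii), $y\ne\mathbf 0,\mathbf 1$, and $y$ lies in one of finitely many flats $E$ of dimension $d-k$. Then $x$ lies in the affine hull of $E\cup\{\mathbf 0\}$ or of $E\cup\{\mathbf 1\}$. Thus ties between two times occur only on finitely many hyperplanes. Ties among three occur only on finitely many flats of codimension at least two. Let $U$ be the open cube with the latter flats removed. It is dense and connected.

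Suppose some point of $U$ is not good. By connectedness, some $x\in U$ is a limit of good points without being good. At this $x$ we have $t_u\le t_v$ for all $u\prec v$, with equality for some such pair. Order the cells by time, breaking ties by cell number, and take their zeros on $\Gamma_x$. This is a chain. Since no three times coincide, it is a collision.

Consequently, if there is no collision, every $x\in U$ is good and lies in a box $[y_i,y_{i+1}]$ of a chain. There are finitely many orderings and the chain conditions are closed, so by compactness the same is true of every $x\in Q$. By Step 3, the model then determines $f(x)=F_{S_i}(x)$ everywhere.

**The learner.** It performs Step 2, and then repeats Step 4 as long as its model has a collision. Finding a collision means solving finitely many systems of linear equations and inequalities, and uses no stimuli. Each repetition deletes one of the $\binom n2$ initial relations and costs four stimuli. This gives (2). ∎

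### A.3 Proof of Theorem 1

The tractable cases follow from Theorem 2 and Lemma 3. In case (b) we have $W=0$, so every cell has a synapse onto the readout.

For the lower bound, let $k=\lfloor d/2\rfloor$ and let $J$ be a uniformly random $k$-subset of the inputs. The regions $R_J=\{x\in Q:\|x-\mathbf 1_J\|_1<1\}$ are pairwise disjoint and miss the ramp. We construct random functions $f_0$ and $f$ such that
$$f_0\text{ is independent of }J,\qquad f=f_0\text{ outside }R_J,\qquad |f-f_0|(\mathbf 1_J)\ge1. \tag{8}$$

This suffices. Fix $f_0$ and the learner's random choices, and run it on $f_0$. It visits at most $N$ regions. For every other $J$, it returns the same function on $f$ as on $f_0$. By (8), that function can have error below $1/2$ for at most one such $J$.

**Relays.** A walk in $H$ can be implemented by a series of new cells whose biases are large enough to keep them positive on $Q$. A walk from the source then delivers to its target any linear combination of chosen inputs whose coefficients have the sign of the walk, plus a constant. A walk to the sink delivers a multiple of a cell's output, plus a constant.

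Draw the biases of the relay cells, and all weights after the first step of each walk, from small boxes. Given these, the remaining parameters are in invertible affine correspondence with the effective coefficients and biases just described. It is therefore enough to specify a density with bounded support for the effective quantities.

**Incoherent books, any $\alpha$.** Some type is reached by a positive walk and by a negative walk. Take three cells $v,v_+,v_-$ of this type, and relay each to the readout along the same walk.

Cell $v$ receives the inputs in $J$ along the positive walk and the other inputs along the negative walk. Draw the coefficients of $z_v$ from a small box around those of $\frac14-\|x-\mathbf 1_J\|_1$, which is affine on $Q$. Cells $v_+$ and $v_-$ receive all inputs along the positive and the negative walk respectively, and are kept positive.

Since $\sigma(t)=\alpha t+(1-\alpha)\max(t,0)$, the response has the form
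$$f=f_0+C\max(z_v,0)$$
with $f_0$ affine. Draw $|C|$ uniformly from $[8,9]$ and the coefficients of $f_0$ uniformly from $[0,1]$. Draw the readout multipliers of $v_\pm$ from small intervals, their biases from intervals of large numbers, and the input coefficients of $v_-$ from a box of large magnitudes. Then solve for the input coefficients of $v_+$ and for $a_0$. The solved coefficients have the required signs, and this change of variables is invertible, so the parameters have a density. Conditions (8) hold, and $f$ is affine on the ramp.

**An edge between cell types, $\alpha=0$.** There is a walk that begins source $\to X\to Y$, where $X$ and $Y$ are cell types, possibly equal. Replacing $x$ by $\mathbf 1-x$ if necessary, assume its first edge is positive. Let $s$ be the sign of its second edge.

Put $I=J$ if $s=-1$, and $I=J^c$ if $s=+1$. Let $m(x)$ and $m'(x)$ be the $\ell_1$ distances from $x$ to $\mathbf 1_J$ on the coordinates in $I$ and outside $I$ respectively. Consider the affine functions
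$$G=\tfrac14+s\Big(\sum_ix_i-k\Big)=\tfrac14+m-m',\qquad h=\tfrac1{16}-\tfrac12m.$$
Two cells of type $X$, the first always positive, can give one cell of type $Y$ the preactivation $G+s\max(h,0)$:

- If $s=-1$, the first supplies $G$ and the second computes $\max(h,0)$.
- If $s=+1$, the first supplies $G+h$, whose input coefficients are positive, and the second computes $\max(-h,0)$.

Relay this cell to the readout, and set
$$f=C\max\big(G+s\max(h,0),0\big)+C_0,\qquad f_0=C\max(G,0)+C_0.$$
These differ only if $h>0$ and $G>-1/16$. This forces $m<1/8$ and $m'<7/16$. At $\mathbf 1_J$ they differ by $|C|/16$.

Draw $|C|$ uniformly from $[32,33]$ and $C_0$ from $[0,1]$. Perturb the coefficients of $G$, independently of $J$, and those of $h$ within small boxes. Conditions (8) persist. The ramp has a single kink, near $(k-s/4)/d\in[1/4,5/8]$, so the spacing is at least $1/5$. ∎

### A.4 Proof of Proposition 4

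Let $n=2k$. For $1\le i,j\le k$, put
$$u_i=\sigma(x_1-\theta_i),\qquad v_j=\sigma\Big(x_2-\theta_{k+j}+\sum_iW_{ji}u_i+\sum_{l\ge3}B_{jl}x_l\Big),$$
and let $f=\sum_iu_i+\sum_jv_j$. Take each $\theta_i$ near $i/(n+1)$, and let the $k(k+d-2)$ displayed weights range over an open box of small positive numbers. The spacing and slope ratio are then as stated. By Lemma 3 and Fubini's theorem, we can fix the $\theta_i$ so that almost all weights in the box are regular.

The positions of the kinks of $f$ in $x_2$, as functions of the other inputs, determine these weights, because the functions $u_i$ and $x_l$ are linearly independent. So different weights give different responses.

The regular weights form a semialgebraic set of dimension $k(k+d-2)$. The response to a stimulus is a semialgebraic function on this set, and some level set loses at most one dimension. An adversary answers with such a level each time. After fewer than $k(k+d-2)$ stimuli, infinitely many responses remain consistent with the data. ∎

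### A.5 Proof of Theorem 5

Call a rational number *short* if its bit length is polynomial in the size of the instance. All linearizations have short coefficients. So do the hyperplanes in Lemma 3(a) and the flats in Step 5.

Given a bound on the bit length, we can move a rational point off all hyperplanes within that bound by adding $(\varepsilon,\varepsilon^2,\dots)$ for a sufficiently small short $\varepsilon$. This works because the nonzero roots of a nonzero polynomial with short coefficients have size at least $2^{-\mathrm{poly}}$.

**(a)** *The model stays short.* The initial model and $T$ are short. Let $\gamma_{wv}$ be the coefficient of $p_w$ in $T\hat p_v$, divided by the coefficient of $p_v$, which never changes. Update (7) sets $\gamma_{uv}$ to zero and replaces $\gamma_{wv}$ by $\gamma_{wv}-\gamma_{wu}\gamma_{uv}$ for $w<u$. Each pair $(u,v)$ is used at most once. By induction on $v-w$, the number $\gamma_{wv}$ is always a signed sum of at most $n^{v-w-1}$ products, each of at most $v-w$ initial coefficients. So it is short. The same argument applies to the $\hat q_v$.

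*Goodness can be tested in polynomial time.* Given $x$, start from $S=\emptyset$. Among the cells $v$ for which $S+v$ is a down-set, choose the one for which $F_{S+v}-F_S$ vanishes earliest on $\Gamma_x$, breaking ties by cell number. Add it to $S$ and repeat. If $t_u(x)\le t_v(x)$ for all $u\prec v$, then by (F1) and induction this procedure follows the true order of the cells and produces a chain. Conversely, if it produces a chain, Step 3 shows that its times are the true times.

*Answering a test stimulus $x$.* Let $x^0$ be the center of $Q$. Choose a short point $x^1$ in the open cube, so close to $x$ that every $z_v^S$ that is nonzero at $x$ has the same sign at $x^1$. Choose it off the tie hyperplanes of Step 5, and off the affine hull of $x^0$ with each triple-tie flat. Then the segment from $x^0$ to $x^1$ has no triple tie, and ties occur on it only at short parameter values.

If $x^1$ is good, its chain gives a down-set $S$ that is valid at $x^1$, and hence at $x$. Return $F_S(x)$.

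Otherwise, bisect the segment, keeping the left end good and the right end not good. The first point of the current interval that is not good has a tie. After polynomially many steps, its parameter is the only rational of that bit length in the interval, and continued fractions recover it. By Step 5, the chain at this point is a collision. Perform Step 4 and test $x^1$ again. Over the entire sequence of test stimuli, Step 4 is performed at most $\binom n2$ times.

**(b)** Take an instance of subset sum with positive integers $A_1,\dots,A_d$ and target $K$. Put $\kappa=(1-\alpha)/(1+\alpha)$ and
$$\varphi(t)=\frac{2\sigma(t-\frac12)+\alpha}{1+\alpha}=t-\kappa\min(t,1-t),$$
$$z=\sum_iA_ix_i-K-\frac\kappa{16},\qquad G=\sum_iA_i\varphi(x_i)-K+\frac\kappa4.$$
Consider the two excitatory circuits
$$f=\sigma(G+z)+2\sigma(z),\qquad f'=\sigma(G+\sigma(z))+(2-\alpha)\sigma(z)+\alpha z.$$
They agree where $z\ge0$. Where $z<0$,
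$$f'-f=(1-\alpha)\big[\max(G+\alpha z,0)-\max(G+z,0)\big].$$
So they differ exactly on the set $R=\{z<0,\ G+\alpha z>0\}$.

Both circuits satisfy (i), since all their weights are positive. Perturb the $d+2$ shared biases as above so that both are regular, changing $z$ and $G$ by less than $\kappa/100$. Both have spacing at least $2^{-\mathrm{poly}}$ and slope ratio at least $\alpha$.

The indicator vector of any solution lies in $R$. Conversely, on $R$ we have $z<0<G$, which gives
$$\Big|\sum_iA_ix_i-K\Big|<0.27,\qquad \sum_iA_i\min(x_i,1-x_i)<0.34.$$
Rounding any point of $R$ therefore gives an integer sum within $0.61$ of $K$, which is a solution.

Suppose a solution exists. Then $f\ne f'$, so a correct learner run on $f$ must apply a stimulus in $R$. We can simulate a polynomial-time learner on $f$, round each of its stimuli, and check whether any is a solution. This decides subset sum in polynomial time. ∎
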